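# Undecidability in Games with Non-Probabilistic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Walrand showed that an uncertainty equilibrium exists when best responses are single-valued and continuous. This paper determines how hard existence is to recognize without that hypothesis. The games are Cournot duopolies with an added polynomial externality, which depends on the rival's quantity and on the player's own cost. The degrees of optimism are fixed rational numbers. If one player is a pure pessimist, existence is decidable. If both have a positive degree of optimism, however small, existence is $\Sigma^1_1$-complete, already along a fixed one-parameter family of games. In that case the equilibrium can also be unique and not computable.

## I. Introduction

We study existence of equilibrium in the two-player model of Lee and Walrand [13]. Each player knows an interval that contains her rival's type and has no prior on it. She weighs the best and the worst outcome according to her *attitude*, as in Hurwicz's criterion [10]. An *uncertainty equilibrium* is a pair of sets, each consisting of all the best responses, over all types, to the other. Theorem 5 of [13] provides one when best responses to sets are single-valued and continuous. Optimism can destroy that property even when rewards are strictly concave. It is natural to ask for a condition that is both necessary and sufficient.

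Existence has been studied in several neighboring models. Aghassi and Bertsimas [1] prove it for worst-case players, and Hyafil and Boutilier [11] for minimax regret. Azrieli and Teper [3] show that, for mixed equilibria, existence in every game requires aversion to uncertainty. Eichberger and Kelsey [7] and Guarino and Ziegler [8] develop other solution concepts for optimists. As for lower bounds, Conitzer and Sandholm [6] show that existence of a pure Bayesian equilibrium is NP-hard. The undecidability results of Ummels and Wojtczak [18] and of Brice, Henzinger and Thejaswini [5] concern equilibria with constrained payoffs in multiplayer games of infinite duration. In [5], the problem becomes solvable in polynomial time when all players are extreme optimists. We know of no earlier lower bound for uncertainty equilibria.

We show that no condition expressible in first-order arithmetic characterizes existence, and we identify the attitudes for which existence is decidable. The games are one-shot, with real strategies and types. They differ from the Cournot example of [13] only by a term that the player cannot influence. The main step realizes the von Neumann–Morgenstern stable sets [19] of a polynomial relation as uncertainty equilibria. The step from stable sets to computation adapts known ideas. Bezem, Grabmayer and Walicki [4] express logic by stable sets (kernels) of digraphs and prove $\Sigma^1_1$-completeness for computable digraphs. Harel [9] and Alur and Henzinger [2] obtain $\Sigma^1_1$-hardness from recurring computations. Jeż and Okhotin [12] encode computations by equations over sets of integers.

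Section II recalls the model. Section III gives a quadratic game without equilibrium and the games that encode stable sets. Section IV classifies the existence problem. Section V treats unique equilibria, and Section VI concludes. The proofs are in the appendix.

## II. Uncertainty Equilibrium

All polynomials have rational coefficients. We fix rationals $0\le\alpha<\beta\le 1/2$, which may be arbitrarily close. Throughout, $i\in\{1,2\}$ and $j=3-i$.

**Definition 1 (Cournot Game with Externalities $\mathcal C(e)$).**
Let $e=(e_1,e_2)$ be a pair of polynomials in two variables. Player $i$ has a private cost $\theta_i\in[\alpha,\beta]$, chooses $x_i\in[0,1/2]$, and receives
$$u_i(x_i,x_j,\theta_i)=x_i(1-x_1-x_2)-\theta_ix_i+e_i(x_j,\theta_i).$$
The game is *symmetric* if $e_1=e_2$.

The case $e=0$ is the duopoly of [13]. With $b_i=(1-\theta_i-x_j)/2\in[0,1/2]$, one has
$$u_i=-(x_i-b_i)^2+b_i^2+e_i(x_j,\theta_i). \tag{1}$$
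Thus the best response under certainty is $b_i$, whatever $e$ is. The unique full-information Nash equilibrium does not depend on $e$. Neither do the Bayesian equilibria for any prior.

**Definition 2 (Uncertainty Equilibrium [13]).**
Let $\pi=(\pi_1,\pi_2)\in[0,1]^2$ be the attitudes. For a nonempty compact set $X_j$, put
$$f_i(x_i,X_j,\theta_i)=\pi_i\max_{x_j\in X_j}u_i+(1-\pi_i)\min_{x_j\in X_j}u_i,$$
$$\psi_i(X_j)=\bigcup_{\theta_i\in[\alpha,\beta]}\ \arg\max_{x_i\in[0,1/2]}f_i(x_i,X_j,\theta_i).$$
A pair $(X_1,X_2)$ of nonempty compact sets is an *uncertainty equilibrium* if $X_i=\psi_i(X_j)$ for $i=1,2$.

Compactness is no restriction. If one uses suprema and infima over an arbitrary nonempty $X_j$, then $\psi_i(X_j)$ is compact by Berge's maximum theorem. A player with $\pi_i=0$ is a *pessimist*, and one with $\pi_i=1$ is an *optimist*.

## III. Examples

The first example can be checked by hand. The second is the general construction behind the lower bounds.

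### A. A Game without Equilibrium

Let $[\alpha,\beta]=[0,1/2]$, and write $x=8x_i-2$, $y=8x_j-2$ and $t=1-4\theta_i$. By (1), there are quadratic externalities for which
$$64u_i=-(x-t+y/2)^2+w_i(y,t),\qquad w_1=(y-4t-1/10)^2,\quad w_2=-y^2.$$

**Theorem 1.** *This game has no uncertainty equilibrium for two optimists.*

Player 1's set has a gap. Player 2 responds to the end of the gap that is nearer to $0$, and her response makes the other end the nearer one.

### B. Games That Encode Stable Sets

**Definition 3 (Stable Set).**
Given a polynomial $P$, say that $s$ *dominates* $t$ if $P(s,t)>0$. A set $K\subset[0,1]$ is *stable* if
$$K=\{t\in[0,1]:\text{no } s\in K \text{ dominates } t\}.$$
We call $P$ *admissible* if $P(s,t)<0$ whenever $s<0$, and $P(s,t)\le0$ whenever $t>1$.

Stable sets are closed. A point is allowed to dominate itself.

**Theorem 2.** *Let $\pi\in(0,1]^2$ be rational and let $P$ be admissible.*

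1. *There is a game $\mathcal C(e)$ whose uncertainty equilibria $(X_1,X_2)$ correspond one-to-one with the ordered pairs $(K_1,K_2)$ of stable sets of $P$. For certain increasing rational affine maps $\phi_i$, the correspondence is*
$$\phi_i(\xi)\in X_i\iff \xi^2\in K_i\qquad(|\xi|\le1).$$
2. *Suppose that $P+\nu P'$ is admissible for all small rational $\nu\ge0$. Then $e$ and $e'$ can be chosen so that $\mathcal C(e+\nu e')$ has this property for $P+\nu P'$, for all sufficiently small rational $\nu\geq 0$.*

*If $\pi_1=\pi_2$, the games can be taken symmetric.*

## IV. Existence Is Decidable Exactly When a Player Is a Pessimist

A problem is in $\Sigma^1_1$ if it asks whether some sequence of integers satisfies a condition of first-order arithmetic. It is $\Sigma^1_1$-*complete* if, in addition, every such problem reduces to it by a computable map. A complete problem is undecidable and is not even definable in first-order arithmetic [15].

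**Theorem 3 (Complexity of Existence).** *Fix a rational $\pi\in[0,1]^2$. Consider the problem of deciding, given $e$, whether $\mathcal C(e)$ has an uncertainty equilibrium.*

1. *If $\pi_1=\pi_2=0$, the answer is always yes.*
2. *If $\pi_1\pi_2=0$, the problem is decidable.*
3. *If $\pi_1\pi_2>0$, the problem is $\Sigma^1_1$-complete. Moreover, there are fixed $e$ and $e'$ for which*
$$\{\nu\in\mathbb Q\cap[0,1]:\ \mathcal C(e+\nu e')\text{ has an uncertainty equilibrium}\}$$
*is $\Sigma^1_1$-complete. If $\pi_1=\pi_2$, these games can be taken symmetric.*

Part 1 follows from [13]. Part 3 limits all improvements of the existence theorem proved there: every sufficient condition that an algorithm can verify misses some game of this one family that has an equilibrium. The degree is bounded along the family, and the cost interval may be as short as one wishes.

## V. A Unique Equilibrium Need Not Be Computable

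The attitude game of [13] assigns rewards to a pair of attitudes only when the uncertainty equilibrium is unique. Uniqueness does not remove the difficulty. Recall that a set of integers is *hyperarithmetical* if it and its complement are in $\Sigma^1_1$. Examples are the halting problem and the set of true sentences of arithmetic.

**Theorem 4.** *Let $\pi\in(0,1]^2$ be rational.*

1. *Existence is undecidable even for games $\mathcal C(e)$ that are promised to have at most one uncertainty equilibrium.*
2. *For every hyperarithmetical set $D$, some game $\mathcal C(e)$ has exactly one uncertainty equilibrium $(X_1,X_2)$, and $D$ is computable from any oracle that approximates $X_1$ in Hausdorff distance to any requested accuracy.*

*If $\pi_1=\pi_2$, the games can be taken symmetric.*

## VI. Conclusions

In Cournot games with polynomial externalities, one pure pessimist makes existence decidable, because her strategies form an interval. Without one, the equilibrium sets can record infinite computations, and existence is as hard as its definition allows. The construction uses exact ties and externalities that depend on the player's own cost. We have not estimated their degree. We make no claim about generic games, approximate equilibria, or externalities that depend on the rival's quantity alone.

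## Appendix

### A. Proof of Theorem 1

In the new coordinates, strategies lie in $[-2,2]$ and types in $[-1,1]$. The best responses of an optimist of type $t$ to a set $Y$ are the points $t-y/2$, where $y$ maximizes $w_i(\cdot,t)$ on $Y$.

Suppose that $(X_1,X_2)$ is an equilibrium, and let $\rho=\min\{|y|:y\in X_1\}$. Then $X_2$ is the union of the intervals $[-1,1]-y/2$ over $y\in X_1\cap\{-\rho,\rho\}$. Put $m=\min X_2$, $M=\max X_2$ and $\mu=(m+M)/2$. We have $M-m\ge2$ and $|\mu|\le1$. Also, $\mu$ equals $\rho/2$, $-\rho/2$ or $0$ according as $X_1$ contains only $-\rho$, only $\rho$, or both.

Player 1 selects the points of $X_2$ farthest from $4t+1/10$. With $t^*=(\mu-1/10)/4\in(-1,1)$, this gives
$$X_1=[-1-M/2,\ t^*-M/2]\ \cup\ [t^*-m/2,\ 1-m/2].$$
The gap has center $h=-(\mu+1/10)/4$ and half-length at least $1/2$. Since $|h|\le11/40$, the gap contains $0$ and $\rho\ge9/40$. There are three cases.

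- If $h>0$, the left end of the gap is nearer to $0$. Then $\mu=\rho/2>0$, so $h<0$.
- If $h<0$, the right end is nearer. Then $\mu=-\rho/2<-1/10$, so $h>0$.
- If $h=0$, both ends are equally near. Then $\mu=0$, so $h=-1/40$.

Each case is contradictory. ∎

### B. Proof of Theorem 2

We normalize the game and construct the externalities. We then show that every equilibrium has the same extreme points, and finally compute the equilibria. The idea is that one group of types tests for domination, while a second group copies the rival's set so that the rival can test it.

**Step 1: Coordinates.** Put $\Delta=(\beta-\alpha)/2$, and let $o_1,o_2$ solve
$$2o_i+o_j=1-\beta-\Delta(1-\pi_i),\qquad i=1,2.$$
For player $i$, write $x_i=o_i+\Delta x$, $x_j=o_j+\Delta y$ and $\theta_i=\beta-2\Delta t$. Then $t\in[0,1]$, and $x$ ranges over a compact interval $L_i$. The best response under certainty becomes
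$$t-(y-1+\pi_i)/2. \tag{2}$$
It lies in $L_i$ whenever $y\in L_j$.

When each player $i$ has type $1-\pi_j$, the best-response map is a contraction that maps $L_1\times L_2$ into itself. Its fixed point is $(1-\pi_2,1-\pi_1)$, so $1-\pi_i\in L_j$. Taking $y=1-\pi_i$ in (2) shows that $[0,1]\subset L_i$.

We now usually omit the index $i$, so that $\pi$ stands for $\pi_i$. Put $\gamma=\pi/2$ and $z=t-x$. By (1), for any polynomial $V$ we can choose $e_i$ so that the reward divided by $\Delta^2$ is
$$u(x,y,t)=-z^2+z(y-1+\pi)-\pi y^2/4+V(y,t). \tag{3}$$

**Step 2: The externality.** Let $\gamma_*=\min(\pi_1,\pi_2)/2$. The following data are common to both players:
$$\kappa=\gamma_*/20,\quad \delta=\gamma_*\kappa/100,\quad a=1/2,\quad p=a+\kappa,\quad q=a+2\kappa,$$
$$I=[p-\delta,p+\delta],\qquad J=[q-\delta,q+\delta],\qquad E=[0.42,0.58].$$
The interval $[a,q+\delta]$ lies in the interior of $E$.

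For each player, put $\tau=p+\gamma a$ and $\sigma=q+\gamma p$. Let $B$ and $B^+$ be the sets of points within $2\delta$ and $3\delta$, respectively, of $\{p,q,\tau,\sigma\}$. Since $20\kappa\le\gamma\le1/2$, the four centers are at least $\kappa$ apart, and
$$B^+\subset(1/2,\ 1/2+\gamma)\subset[\gamma,\ 1/2+\gamma]. \tag{4}$$
In particular, $0,a,1\notin B^+$. Define
$$F(y,t)=(y-p)^2+(t-\gamma y-q)^2-\delta^2,$$
$$H(y,t)=(y-a)^2\,F(y,t)^2\,P\!\left(1-\frac{(y-q)^2}{\delta^2},\ \frac{(t-\tau)^2}{\delta^2}\right).$$
Admissibility gives two facts.

- **(H1)** If $H\ge0$, then $y=a$, or $y\in J$, or $F=0$. In the last case $y\in I$ and $|t-\sigma|\le2\delta$.
- **(H2)** If $H>0$, then $y\in J$ and $|t-\tau|\le\delta$.

Fix $\Lambda$ larger than $|\partial_y(u-V)|$ on $L_i\times L_j\times[0,1]$. Call a triple $(y,y',t)$, with $y<y'$ in $L_j$ and $t\in[0,1]$, *regular* if
$$(y\le0.4\ \text{ or }\ y'\ge0.6)\qquad\text{and}\qquad (y',t)\notin E\times B^+.$$
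We claim that some polynomial $V$ has the following properties.

- **(V1)** $V$ has the same sign as $H$, including zeros, on $E\times[0,1]$.
- **(V2)** $V(0,t)<0$ for $t\in B$.
- **(V3)** $V(y,t)-V(y',t)\ge\Lambda(y'-y)$ for every regular triple.

To prove the claim, choose three smooth functions:

- $g$, with $g=0$ on $E$ and $g'<0$ outside $E$;
- $\rho$, with values in $[0,1]$, equal to $1$ near $[a,q+\delta]$ and to $0$ outside $E$;
- $\chi\ge0$, with $\chi>g(0)$ on $B$ and $\chi=0$ outside $B^+$.

Set $\widetilde V(y,t)=g(y)-\chi(t)(1-\rho(y))$. This function satisfies (V2). For a regular triple we have $\chi(t)\rho(y')=0$, and hence
$$\widetilde V(y,t)-\widetilde V(y',t)\ge g(y)-g(y')\ge c\,(y'-y)$$
for a constant $c>0$. Indeed, the difference quotient of $-g$ extends to a positive continuous function on the compact set of pairs $y\le y'$ in $L_j$ with $y\le0.4$ or $y'\ge0.6$. After multiplying $g$ and $\chi$ by a constant, we may assume that $c\ge2\Lambda$.

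The function $\widetilde V$ vanishes for $y$ near $[a,q+\delta]$. By (H1), $H<0$ for $y$ outside that interval. Therefore $\widetilde S=\widetilde V/H$, extended by zero, is smooth. It is nonnegative on $E\times[0,1]$.

By the Weierstrass theorem, there is a polynomial $S$ at $C^1$ distance less than $\varepsilon$ from $\widetilde S+\varepsilon$ on $L_j\times[0,1]$. Then $S>0$ on $E\times[0,1]$, so $V=HS$ satisfies (V1). As $\varepsilon\to0$, $V$ tends to $\widetilde V$ in $C^1$. Thus (V2) holds for small $\varepsilon$, and so does (V3), with $3\Lambda/2$ in place of $\Lambda$. This proves the claim.

For part 2, replace $P$ by $P+\nu P'$ in $H$ and keep the same $S$. Then $V$, and hence $e_i$, is affine in $\nu$. Property (V1) persists, and (V2) and (V3) persist for small $\nu$. If $\pi_1=\pi_2$, both players can use the same $V$, and the game is symmetric.

The rest of the proof uses only (H1), (H2) and (V1)–(V3). Note that (V3) implies
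$$u(x,y,t)>u(x,y',t)\quad\text{for all }x\in L_i\text{ and all regular }(y,y',t). \tag{5}$$

**Step 3: The extreme points.** Fix a type $t$ and a set $Y$ of rival strategies. Suppose that, for every $x$, the maximum of $u(x,\cdot,t)$ on $Y$ is attained in a compact set $Y^+\subset Y$, and the minimum in a compact set $Y^-\subset Y$. Then
$$f(x)=\max_{y\in Y^+}\ \min_{y'\in Y^-}\big[\pi u(x,y,t)+(1-\pi)u(x,y',t)\big].$$
Each bracket is a concave parabola in $x$, with vertex at
$$2z=\pi y+(1-\pi)(y'-1). \tag{6}$$
The vertices are feasible by (2). The function $f$ is strictly increasing to the left of all of them and strictly decreasing to their right. So every best response lies between the extreme vertices.

Let $(X_1,X_2)$ be an equilibrium, and put
$$d=\max_{i}\ \max\{|\min X_i|,\ |\max X_i-1|\}.$$
Let $Y=X_j$, $m=\min Y$ and $M=\max Y$.

For $t\in B^+$, take $Y^\pm=Y\subset[-d,1+d]$. By (6) and (4), the best responses lie in
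$$[t-\gamma-d/2,\ t+1/2-\gamma+d/2]\subset[-d/2,\ 1+d/2].$$
For $t\notin B^+$, (5) allows us to take
$$Y^+=Y\cap[m,\max(m,0.6)],\qquad Y^-=Y\cap[\min(M,0.4),M].$$
Then (6) gives $|x-t|\le\max(d,0.6)/2$ for every best response $x$. This applies in particular to the types $0$ and $1$. Hence $d\le\max(d,0.6)/2$, and so $d\le0.3$.

Now $m\le0.4$ and $M\ge0.6$. For $t\notin B^+$, (5) therefore allows $Y^+=\{m\}$ and $Y^-=\{M\}$, which gives $|x-t|\le d/2$. Hence $d\le d/2$, so $d=0$. Every type $t\notin B^+$, including $a$, then plays $t$.

Call a compact set $Y$ *normal* if $\{0,a,1\}\subset Y\subset[0,1]$. We have shown that both sets of every equilibrium are normal.

**Step 4: Responses to a normal set.** Let $Y$ be normal. By (5), the minimum of $u(x,\cdot,t)$ on $Y$ is always attained at $1$. By (3), up to a term that depends only on $t$,
$$f(x)=\max_{y\in Y}\big[-(z-\gamma y)^2+\pi V(y,t)\big].$$
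Since $\pi>0$, the best responses of type $t$ are exactly the points
$$t-\gamma y,\qquad y\in Y_t:=\arg\max_{Y}V(\cdot,t).$$

By (V3), $Y_t\subset\{0\}\cup E$, and $Y_t=\{0\}$ when $t\notin B^+$. Together with (4), this shows that $\psi_i(Y)$ is normal.

Since $V(a,t)=0$, every $y\in Y_t$ has $V(y,t)\ge0$. By (V1), every nonzero $y\in Y_t$ has $H(y,t)\ge0$. By (V2), $0\notin Y_t$ when $t\in B$. In particular, (H1) gives $Y_t\subset\{0,a\}\cup I\cup J$. Thus $\psi_i(Y)$ depends only on the *trace* $Y\cap(I\cup J)$.

We next find the responses that fall in $I\cup J$. The choice $y=0$ gives a response $t\notin B$, which is outside $I\cup J$. Every other response has $t\in B^+$ and is within $4\delta$ of the corresponding entry below. A dash marks a case excluded by (H1).

| $t$ within $3\delta$ of | $y=a$ | $y\in I$ | $y\in J$ |
|---|---|---|---|
| $p$ or $q$ | at most $a-8\kappa$ | – | at most $a-8\kappa$ |
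| $\tau$ | $p$ | – | $p-2\gamma\kappa$ |
| $\sigma$ | $q+\gamma\kappa$ | $q$ | $q-\gamma\kappa$ |

Apart from the entries $p$ and $q$, all entries are at least $\gamma\kappa\ge100\delta$ away from both $p$ and $q$. In what follows, $\xi$ and $\eta$ range over $[-1,1]$.

By the table, $p+\delta\xi$ is a response exactly when $a\in Y_t$ for $t=\tau+\delta\xi$. This type is in $B$. So $a\in Y_t$ exactly when no $y\in Y\cap E$ has $H(y,t)>0$. By (H2),
$$p+\delta\xi\in\psi_i(Y)\iff \text{no }\eta\text{ has } q+\delta\eta\in Y\text{ and }P(1-\eta^2,\xi^2)>0. \tag{7}$$

Likewise, a response $q+\delta\eta$ must come from some $y=p+\delta\xi\in Y$ with $F(y,t)=0$, that is, with $\xi^2+\eta^2=1$. Conversely, given such a $y$, put $t=q+\delta\eta+\gamma y$. Then $|t-\sigma|\le2\delta$, so $t\in B$, and $H(\cdot,t)\le0$ by (H2). Since $H(y,t)=0$, we get $y\in Y_t$. Therefore
$$q+\delta\eta\in\psi_i(Y)\iff\text{some }\xi\text{ has }p+\delta\xi\in Y\text{ and }\xi^2=1-\eta^2. \tag{8}$$

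**Step 5: The correspondence.** Given an equilibrium, let $K_i=\{\xi^2:p+\delta\xi\in X_i\}$. By (8), applied to player $j$,
$$q+\delta\eta\in X_j\iff 1-\eta^2\in K_i. \tag{9}$$
By (7), $p+\delta\xi\in X_i$ exactly when no point of $K_i$ dominates $\xi^2$. Thus $K_i$ is stable, and
$$p+\delta\xi\in X_i\iff\xi^2\in K_i. \tag{10}$$
The pair $(K_1,K_2)$ determines both traces, and hence the equilibrium.

Conversely, let $K_1,K_2$ be stable. Define compact sets $Z_1,Z_2\subset I\cup J$ by (9) and (10), with $Z$ in place of $X$. Put $X_i=\psi_i(\{0,a,1\}\cup Z_j)$. This set is normal, and by (7) and (8) its trace is $Z_i$. Hence $\psi_i(X_j)=X_i$. The theorem follows with $\phi_i(\xi)=o_i+\Delta(p+\delta\xi)$. ∎

### C. Simulation by Stable Sets

A *tree* is a set of finite sequences of nonnegative integers that is closed under taking initial segments. Theorems 3 and 4 use the following lemma.

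**Lemma 1.** *Let $(T_n)_{n\geq 0}$ be a uniformly computable sequence of trees. There are polynomials $P,P'$ such that $P+\nu P'$ is admissible for rational $0\le\nu\le1/100$ and has the following property. Let $k_0\ge3$ and $n\ge0$, and put*
$$N=2^{2^n}5^{k_0},\qquad \nu=1/(N-1/2).$$
*Then the stable sets of $P+\nu P'$ correspond one-to-one with the infinite paths of $T_n$. Moreover, there is a computable sequence of nondegenerate rational intervals in $[0,1]$, each contained in or disjoint from any given stable set. The path is computable from the knowledge of which intervals are contained in it.*

*Proof.* We pass from paths to runs of a machine, then to solutions of set equations, and then to stable sets.

**Step 1: A machine.** Consider the following procedure. It extends a finite sequence by one entry, chosen in unary through binary choices. It stops if the new sequence is not in $T_n$. Otherwise it visits a marked state and repeats. Call a run *recurrent* if it visits the marked state infinitely often. Recurrent runs correspond one-to-one with infinite paths, and the path can be read from the run.

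By Minsky's step-by-step simulation [14], a fixed machine with two counters, started at $(2^n,0)$, carries out this procedure. Each state has one of four instructions:

- increment a counter;
- branch on whether a counter is zero, decrementing it if it is not;
- choose between two distinct states;
- stop.

**Step 2: Set equations.** Let $\Omega=\{100,101,\dots\}$. On subsets of $\Omega$ we use the Boolean operations and the six maps
$$A,\quad A+1,\quad 2A,\quad 3A,\quad 5A,\quad A^{\downarrow}=\{m'\in\Omega: m\ge m'+2\text{ for some }m\in A\}. \tag{11}$$
The input is the set $A_1=\{m\in\Omega:m\ge N\}$. Note that $\{N\}=A_1\setminus(A_1+1)$.

For each state $\omega$, introduce an unknown $U_\omega$. Being in state $\omega$ at step $h$ with counters $(c_1,c_2)$ will be recorded by
$$2^{c_1}3^{c_2}5^{k_0+h}\in U_\omega.$$
A state $\omega$ sends sets to its successors as follows.

- An increment of the first counter sends $5(2U_\omega)$.
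- A test of the first counter sends $5(U_\omega\setminus2\Omega)$ to the zero branch and $5U'_\omega$ to the other branch. The new unknown $U'_\omega$ is determined by $2U'_\omega=U_\omega\cap2\Omega$.
- The second counter is treated in the same way, with $3$ in place of $2$.
- A choice sends $5G_\omega$ to one successor and $5(U_\omega\setminus G_\omega)$ to the other. The new unknown $G_\omega$ satisfies $G_\omega=G_\omega\cap U_\omega$.

Require each $U_\omega$ to equal the union of the sets sent to it, together with $\{N\}$ if $\omega$ is the initial state. For the marked state, also require $U_\omega^\downarrow=\Omega$, which says that $U_\omega$ is infinite.

Every transition raises the exponent of $5$ by one. So every element of every $U_\omega$ descends from $N$ in the initial state. Since $5^{k_0}\ge125$, a descendant belongs to $2\Omega$ or $3\Omega$ exactly when the corresponding counter is positive. By induction on the exponent of $5$, a solution records exactly one run. The run determines all the unknowns. Hence solutions correspond one-to-one with recurrent runs.

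We rewrite this system with unknowns $A_1,\dots,A_R$, where $A_1$ is the input and
$$A_k=\Omega\setminus\bigcup_{l\in D_k}g_{kl}(A_l)\qquad(2\le k\le R). \tag{12}$$
Here $D_k\subset\{1,\dots,R\}$, and each $g_{kl}$ is one of the maps (11). The rewriting has three parts.

- Each original unknown $A$ receives the equations $A=\Omega\setminus A'$ and $A'=\Omega\setminus A$, which leave it free.
- Each subexpression is computed by new unknowns of the form (12). This is possible because NOR generates the Boolean operations.
- Each original equation says that some expression $C$ equals $\Omega$. We impose it by a new unknown $A^*$ with $A^*=\Omega\setminus(A^*\cup C)$. This has a solution only if $C=\Omega$, and then $A^*=\emptyset$.

The added unknowns are uniquely determined, so the correspondence remains one-to-one. The equations (12) do not depend on $N$.

**Step 3: The polynomial.** We work on $[0,3R+9]$ and rescale to $[0,1]$ at the end. *Register* $k$ is the interval $[3k-1,3k+1]$. Registers $1,\dots,R$ hold the unknowns. Register $R+1$ is the *clock* and register $R+2$ is the *source*.

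A *link* from $l$ to $k$ is a polynomial $Q$ with $\{Q\ge0\}\subset[-1,1]^2$. We use at most one link for each ordered pair of registers, and set
$$P^*(s,t)=-\prod_{k=1}^{R+2}(s-3k)^2\ \prod_{\text{links }Q:\,l\to k}\big(-Q(s-3l,\ t-3k)\big).$$
The squares belonging to different links are disjoint. So the dominations are exactly the following: $3l+s$ dominates $3k+t$ when $s\ne0$ and the link from $l$ to $k$ has $Q(s,t)>0$. Also, $P^*<0$ for $s<0$, and $P^*\le0$ for $t>3R+9$. The rescaled polynomial is therefore admissible.

For $0<|t|<1$, the *level* of the point $3k+t$ is $1/t^2$. We use three kinds of link, with $0\le\nu\le1/100$, $\lambda\ge1$ and $\mu\ge0$:
$$Q_\nu=(t^2-\nu)(1-t^2)-s^2,\qquad Q^\downarrow=t^2-\tfrac32t^4-s^2,$$
$$Q_{\lambda,\mu}=s^4t^4(\tfrac14-s^2)-(s^2-\lambda t^2-\mu s^2t^2)^2.$$
For $st\neq0$, write $\eta=1/s^2$ and $\xi=1/t^2$. Then
$$\frac{Q_{\lambda,\mu}}{s^4t^4}=\frac14-\frac1\eta-(\xi-\lambda\eta-\mu)^2. \tag{13}$$
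Thus $Q_{\lambda,\mu}\ge0$ forces either $s=t=0$, or $\eta\ge4$ and $\xi\ge7/2$. The required containment is immediate for the other two kinds.

Points without a level neither dominate nor are dominated, so they belong to every stable set. The two points of a register that share a level have the same dominators. We may therefore describe stable sets by their levels. The links are as follows.

- From the source to register $1$, use $Q_\nu$. From the source to each of the registers $2,\dots,R+1$, use $Q_{1/100}$.
- From the clock to each of the registers $1,\dots,R+1$, use $Q_{1,1/2}$.
- From $l\in D_k$ to $k$, use $Q_{\lambda,\mu}$ if $g_{kl}(A)=\lambda A+\mu$, and use $Q^\downarrow$ if $g_{kl}(A)=A^\downarrow$.

Only one factor involves $\nu$. So the rescaled polynomial has the form $P+\nu P'$.

**Step 4: The stable sets.** Nothing dominates a point of the source, so the source lies in every stable set. It dominates exactly the levels below $100$ in registers $2,\dots,R+1$, and those below $N-1/2$ in register $1$.

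By (13), a clock level $\eta\ge100$ dominates exactly the levels in
$$\big(\eta+\epsilon(\eta),\ \eta+1-\epsilon(\eta)\big),\qquad \epsilon(\eta)=\tfrac12-\sqrt{\tfrac14-\tfrac1\eta}.$$
On $[100,\infty)$ we have $0<\epsilon<0.02$ and $-1<\epsilon'<0$. Define blocks $Z_m=[\ell_m,h_m]$, for $m\in\Omega$, by
$$\ell_{100}=100,\qquad h_m=\ell_m+\epsilon(\ell_m),\qquad \ell_{m+1}=h_m+1-\epsilon(h_m).$$
Since
$$0\le\ell_{m+1}-\ell_m-1=\epsilon(\ell_m)-\epsilon(h_m)\le\epsilon(\ell_m)-\epsilon(\ell_{m+1}),$$
summation gives $Z_m\subset[m,\ m+0.02]$.

Both ends of the dominated interval increase with $\eta$. Hence $Z_m$ dominates exactly $(h_m,\ell_{m+1})$, and no clock level $\eta\ge\ell_m$ dominates a point of $Z_m$. By induction on $m$, the clock levels of a stable set are exactly $Z=\bigcup_m Z_m$. This set does satisfy the stability condition in the clock register.

In registers $2,\dots,R$, the source and the clock together dominate exactly the levels outside $Z$. In register $1$ they leave exactly the blocks $Z_m$ with $m\in A_1$.

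It remains to examine the links between unknowns. Let $\eta\in Z_m$ and $\xi\in Z_{m'}$.

- Since $\lambda\le5$, the number $\xi-\lambda\eta-\mu$ is within $0.1$ of the integer $m'-\lambda m-\mu$. Also $0.48<\sqrt{1/4-1/\eta}<0.5$. By (13), $Q_{\lambda,\mu}>0$ exactly when $m'=\lambda m+\mu$.
- The inequality $Q^\downarrow>0$ is equivalent to $\eta-\xi>\frac32+\frac{9}{4\xi-6}$. The right side lies between $1.5$ and $1.53$. So $Q^\downarrow>0$ exactly when $m\ge m'+2$.

Thus a point of one block dominates either all or none of any given block. A stable set consequently contains either all or none of each block. Let $A_k$ be the set of $m$ for which it contains $Z_m$ in register $k$. The remaining stability conditions are precisely (12), which gives the bijection.

Finally, the blocks are nondegenerate and have computable endpoints. One can therefore compute a rational interval of points inside each block of each register. Knowing which of these lie in the stable set gives the sets $A_k$, the run and the path. ∎

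### D. Proof of Theorem 3

*Parts 1 and 2.* Suppose that $\pi_i=0$. Then $f_i$ is $-x_i^2$ plus a minimum of affine functions of $x_i$, so it is strictly concave. Its maximizer is unique and, by Berge's theorem, continuous in $(X_j,\theta_i)$. If both players are pessimists, Theorem 5 of [13], stated in the introduction, gives an equilibrium.

If $\pi_i=0$ and $\pi_j$ is arbitrary, $\psi_i(X_j)$ is a continuous image of $[\alpha,\beta]$ and hence an interval. So an equilibrium exists exactly when
$$\psi_i(\psi_j([m,M]))=[m,M]\quad\text{for some }0\le m\le M\le1/2.$$
This is a first-order sentence about the ordered field of real numbers. It can be written down from $e$, and it is decidable by Tarski's theorem [17].

*Part 3, upper bound.* Code each $X_i$ by a sequence of reals that is dense in it, and code these reals by integers. The function $f_i$ is Lipschitz in $(x_i,\theta_i)$, with a constant computable from $e$. The set $\psi_i(X_j)$ is the zero set of the nonnegative Lipschitz function
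$$\Gamma_i(x)=\min_{\theta\in[\alpha,\beta]}\Big(\max_{x'\in[0,1/2]}f_i(x',X_j,\theta)-f_i(x,X_j,\theta)\Big).$$
Each maximum or minimum can be replaced by a supremum or infimum over rationals or over the coding sequence. So comparisons of $\Gamma_i$ with rationals are arithmetical in the code.

The equality $X_i=\psi_i(X_j)$ says two things. First, $\Gamma_i$ vanishes on the sequence that codes $X_i$. Second, $\Gamma_i$ has a positive infimum on every closed rational subinterval of $[0,1/2]$ that is at positive distance from this sequence. Both conditions are arithmetical. Hence existence is in $\Sigma^1_1$.

*Part 3, lower bound.* By Kleene's normal form theorem [15, Ch. 16], there is a uniformly computable sequence of trees for which
$$\{n:T_n\text{ has an infinite path}\}$$
is $\Sigma^1_1$-complete. Take $P,P'$ from Lemma 1, and then $e,e'$ from Theorem 2. Fix $k_0\geq 3$ so large that Theorem 2 applies to all rational $\nu$ with $0\le\nu\le1/(5^{k_0}-1/2)$. Put
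$$\nu_n=1/(2^{2^n}5^{k_0}-1/2).$$
Then $\mathcal C(e+\nu_ne')$ has an uncertainty equilibrium exactly when $T_n$ has an infinite path. The map $n\mapsto\nu_n$ is computable. ∎

### E. Proof of Theorem 4

In the preceding reduction, equilibria correspond to ordered pairs of infinite paths. If the tree has exactly one path, the game has exactly one equilibrium.

*Part 1.* Let $T_n$ consist of the all-zero sequences of those lengths $h$ for which the $n$th Turing machine has not halted before step $h$. The resulting game has one equilibrium if the machine runs forever, and none otherwise.

*Part 2.* Every hyperarithmetical set $D$ is computable from a set $G$ that is the unique solution of a condition
$$\forall m\ \exists h\ \ \varphi(G|_h,m),$$
where $\varphi$ is computable and $G|_h$ denotes the first $h$ bits of $G$ [16, Ch. II]. Form a tree whose $m$th entry codes a proposed bit $G(m)$ and a proposed least witness for $m$. Keep a finite sequence unless its bits already refute one of its proposed least witnesses. This tree is computable. It has exactly one infinite path, and that path computes $D$.

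Apply the reduction with every $T_n$ equal to this tree, and take $n=0$. The game has a unique equilibrium. Each interval $[s,s']$ from Lemma 1 gives an interval $\phi_1([\sqrt s,\sqrt{s'}])$ that is contained in or disjoint from $X_1$. An approximation of $X_1$ to within one eighth of the length of this interval distinguishes the two cases. These answers compute the path, and hence $D$. ∎
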